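# Regret vs. Communication for Greedy Players: A Sharp Threshold at the Lai–Robbins Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a distributed stochastic bandit in which nobody explores on purpose. Each of $M$ players tries every arm once and then acts greedily, and each reward reaches each other player independently with probability $q$. For small $q$ and large $qM$, we show that the regret is governed by the single quantity $L=\ln(qM)/q$. An arm with small gap $\Delta$ and variance $\sigma^2$ costs $(2+o(1))\sigma^2L/\Delta$, and the optimal arm is abandoned with probability $e^{-(1+o(1))L}$. For $\ln T\ll M\le T^{o(1)}$ this gives a sharp threshold at $q^*=\ln(M/\ln T)/\ln T$. At rate $\lambda q^*$, in the small-gap limit, the regret is $1/\lambda$ times the Lai–Robbins bound if $\lambda<1$, and $T^{1-1/\lambda+o(1)}$ if $\lambda>1$. Message loss alone can therefore make greedy players as good as the best centralized algorithm, including its leading constant. The underlying bounds are finite-time and hold for a whole class of myopic policies.

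## 1 Introduction

There are $M$ players, $K\ge2$ arms and $T$ rounds. Arm $a$ has an unknown distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$ and variance $\sigma_a^2$. In each round, every player pulls an arm and draws an independent reward from it. For the analysis we call an optimal arm $1$, and we write $\mu^*=\mu_1$, $\Delta_a=\mu^*-\mu_a$ and $\Delta_{\min}=\min_{a\ne1}\Delta_a$. Let $N_t(a)$ count the pulls of $a$ by all players up to round $t$. The regret is
$$\mathscr R_T=\sum_a\Delta_a\,\mathbb E[N_T(a)].$$

Liu, Chen and Zhang [11] observed a paradox in this problem: UCB players can do worse when they communicate more. They turned it into a strategy in which isolation produces the right amount of exploration. They also proposed designing communication independently of the bandit policy, and asked for an analysis that covers many policies at once.

Their players explore by design, so the schedule only changes the factor in front of $\ln T$. We ask whether communication design can supply *all* of the exploration, and what this costs. We show that for small gaps it costs nothing to first order, provided that the communication rate is just below a critical value. We compute this value and the regret on both sides of it.

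### 1.1 Related Work

The centralized benchmark is due to Lai and Robbins [10]. Trade-offs between regret and communication for players who deliberately explore appear in [11, 16, 8]. Random link failures are treated in [12], as an obstacle for such players.

The idea that limited communication can help a myopic population appears in [6, 17], and myopic bandit learning on networks goes back to [2]. Banihashem et al. [3] prove that myopic agents who see the whole history suffer linear regret. We use their behavioral model.

The closest positive result is that of Immorlica et al. [7]. They build a multi-level disclosure network whose regret is optimal up to powers of $\ln T$ and a factor exponential in $K$. We obtain the optimal leading constant for small gaps, bounds linear in $K$, and the location of the threshold. The models differ: their agents act once, see transitive subhistories and need no initial pulls, while ours persist, remember their own rewards and do not forward messages.

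Greedy learners trained on random subsets of the data are a known exploration heuristic [5, 14]. The plain bootstrap can fail, and [9] repairs it with artificial rewards. The algorithms of [4, 13] explicitly select the most optimistic of many subsample means. Our players use neither device. The idea of bounding regret through the inverse probability of optimism comes from [1, 9], and the usefulness of a few optimists in a population from [3].

## 2 Myopic Bandit Policies

Let $N_{p,t}(a)$ be the number of rewards of arm $a$ that player $p$ knows after round $t$, and let $\tilde\mu_{p,t}(a)$ be their mean.

**Definition 1 (Myopic Policy).** Let $\eta\ge0$. Player $p$ is *$\eta$-myopic* if it pulls each arm once in the first $K$ rounds, and in every round $t>K$ pulls an arm maximizing an index $B_{p,t}(a)$ that satisfies
$$|B_{p,t}(a)-\tilde\mu_{p,t-1}(a)|\le\eta\big/\sqrt{N_{p,t-1}(a)}.$$
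The index and the tie-breaking may otherwise depend arbitrarily on the player's history and private randomness.

The following are examples, and all are oblivious in the sense of [11].

**Greedy.** The index is the empirical mean, so $\eta=0$.

**Bayesian greedy.** For Bernoulli rewards and a $\mathrm{Beta}(\alpha_1,\alpha_2)$ prior, the posterior mean is $(\alpha_1+\alpha_2)$-myopic.

**Bounded optimism or pessimism.** The index is an end of a confidence interval whose level does not grow with time.

Throughout, all players are $\eta$-myopic, possibly with different rules.

**Definition 2 (Communication at Rate $q$).** At the end of each round, every new (arm, reward) pair reaches every other player independently with probability $q$. Players keep their own rewards, and nothing is forwarded. We write
$$d=qM,\qquad L=\frac{\ln d}{q},\qquad \rho=\min\Big\{1,\frac{\ln K}{\ln d}\Big\}.$$

We fix a variance lower bound $v>0$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\eta$, $v$ and the accuracy parameter ($\epsilon$ or $\delta$). The rate is *admissible* if $q\le1/C_0$ and $d\ge C_0$, where $C_0$ is a sufficiently large constant of the same kind, chosen after all the others.

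## 3 Greedy Players: From a Paradox to a Threshold

**Example 1.** Take $M=\lceil\ln^2T\rceil$ greedy players and two Bernoulli arms with means $\frac12$ and $\frac12-\frac1{\ln T}$. The centralized benchmark is $(\frac12+o(1))\ln^2T$. Consider three rates:

- **(A)** With $q=0$, the regret is $T^{1-o(1)}$, since each player locks onto the wrong arm with constant probability.
- **(B)** With $q=0.99\ln\ln T/\ln T$, the regret is asymptotically within 2% of the benchmark.
- **(C)** With $q=2\ln\ln T/\ln T$, the regret is $T^{1/2+o(1)}$.

Cases B and C follow from our main result.

**Theorem 3.** *Fix $K,\eta,v$. Let $T\to\infty$ with $M/\ln T\to\infty$ and $M=T^{o(1)}$. Consider any sequence of instances whose variances are at least $v$ and whose gaps satisfy $\Delta_a\ge T^{-o(1)}$ and $M\Delta_a^2=o(\ln T)$ for all $a\ne1$. Put*
$$q^*=\frac{\ln(M/\ln T)}{\ln T},\qquad \mathscr R_T^*=\sum_{a\ne1}\frac{2\sigma_a^2\ln T}{\Delta_a}.$$
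*At rate $q=\lambda q^*$ with $\lambda>0$ fixed,*
$$\mathscr R_T=\begin{cases}(1/\lambda+o(1))\,\mathscr R_T^*&\text{if }\lambda<1,\\[2pt] T^{1-1/\lambda+o(1)}&\text{if }\lambda>1.\end{cases}$$
*Moreover, some sequence $\lambda_T\to1$, independent of the instances, gives $\mathscr R_T=(1+o(1))\mathscr R_T^*$.*

Here $\mathscr R_T^*$ is the Lai–Robbins bound for small gaps. Even with full communication, a policy whose regret is $T^{o(1)}$ on all such sequences, for every $v>0$, has regret at least $(1-o(1))\mathscr R_T^*$ (Appendix E). The condition $M\Delta_a^2=o(\ln T)$ says that the initial pulls are a negligible part of the required exploration.

An informal calculation explains the threshold. Suppose an arm has been pulled $N$ times and has pooled mean $\bar\mu$. Each player has heard about $qN$ of these rewards, so about $M\exp(-qNy^2/2\sigma^2)$ players estimate the arm above $\bar\mu+y$.

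A player who acts on such an estimate corrects it after about $qN$ pulls of its own. Hence $N$ pulls can correct only about $1/q$ players. Estimates above $\bar\mu+y$ therefore survive when their holders outnumber $1/q$, which means $y<\sigma\sqrt{2L/N}$. The population acts as a single learner with the upper confidence bound
$$\bar\mu+\sigma\sqrt{2L/N}.$$
Its confidence level is set by the channel, and its width adapts to a variance that no player computes. The threshold is the rate at which $L$ equals $\ln T$.

Sections 4 and 5 prove the upper and lower bounds that this picture predicts.

## 4 Exploration by Message Loss

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $\sigma_1^2\ge v$, and let the rate be admissible. If $\Delta_{\min}>0$, then for every $T$,*
$$\mathscr R_T\le\sum_{a\ne1}\Big[(2\sigma_a^2+\epsilon+C\rho)\frac L{\Delta_a}+CM\Delta_a\Big]+MTe^{-(1-\epsilon)L}.$$
*For arbitrary gaps, $\mathscr R_T\le C\sqrt{KMTL}+CKM+MTe^{-(1-\epsilon)L}$.*

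The gaps need not be small here, and $C$ does not depend on $K$.

**Corollary 5.** *Let $\sigma_1^2\ge v$ and $\Delta_{\min}>0$.*

**(a)** *If $T\ge2$ and $M\ge C\ln T$, then a rate depending only on $M,T,\eta,v$ gives*
$$\mathscr R_T\le C\min\Big\{\sum_{a\ne1}\Big(\frac{\ln(MT)}{\Delta_a}+M\Delta_a\Big),\ \sqrt{KMT\ln(MT)}+KM\Big\}.$$

**(b)** *For each $K$ and $\epsilon\in(0,1)$ there are $M=\Theta(\ln T)$, a rate, and $C'=C'(K,\epsilon,\eta,v)$ such that on every fixed instance*
$$\limsup_{T\to\infty}\frac{\mathscr R_T}{\ln T}\le\sum_{a\ne1}\Big(\frac{2\sigma_a^2+\epsilon}{\Delta_a}+C'\Delta_a\Big).$$

For comparison, the Lai–Robbins coefficient of a Bernoulli arm is $2\sigma_a^2/\Delta_a+O(1)$ when the means are bounded away from $0$ and $1$.

The proof rests on three lemmas. In each of them, $\delta\in(0,1/20]$ and the rate is admissible.

The first says that some players always overrate a given arm $a$. Let $Z(N)=\sqrt N(\mu_a-\bar\mu_N)^+/\sigma_a$, where $\bar\mu_N$ is the mean of the first $N$ rewards drawn from $a$ by anyone. Call $p$ an *optimist* for $a$ in round $t$ if
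$$B_{p,t}(a)\ge\mu_a+1\big/\sqrt{qN_{t-1}(a)}.$$

**Lemma 6.** *Let $\sigma_a^2\ge v$. With probability at least $1-e^{-(1-9\delta)L}$, every round $t>K$ with $N=N_{t-1}(a)\le e^{3L}$ has at least $\max\{1,\,cMe^{-qZ(N)^2}\}$ optimists for $a$.*

*Proof sketch of Lemma 6.* Given the rewards, the sums that different players hear are independent. A moderate-deviation lower bound shows that far more than $L$ of these sums are high, unless $Z(N)^2$ approaches $2L$. The difficulty is that players also keep their own rewards, which they collect adaptively. A truncated quadratic potential shows that these rewards can spoil only $O(L)$ players, whoever pulls the arm. The full proof is in Appendix B. ∎

Next, let $W_a(x)$ count the pulls of $a$, over all rounds $t>K$, made with an index of at least $\mu_a+x$. We write $\|\cdot\|_j$ for the $L^j$ norm.

**Lemma 7.** *For every arm $a$, $x\in(0,2]$ and $j\in\{1,2\}$,*
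$$\|W_a(x)\|_j\le j(2\sigma_a^2+5\delta)L/x^2+CM.$$

The remaining mistakes are made by players who underrate the optimal arm. Fix $\gamma$ with $\max\{\Delta_{\min},e^{-L}\}\le\gamma\le1$, and put $\bar\Delta_a=\max\{\Delta_a,\gamma\}$. A pull of $a$ in a round $t>K$ is *low* if $\Delta_a\ge\gamma$ and its index is below $\mu^*-\delta\Delta_a$. Let $U$ be the sum of the gaps of all low pulls.

**Lemma 8.** *If $\sigma_1^2\ge v$, there is an event $G$ with $\Pr(G^c)\le e^{-(1-10\delta)L}$ and*
$$\mathbb E[U\mathbf 1_G]\le\sum_{a\ne1}\Big[(\delta+C\rho)\frac L{\bar\Delta_a}+CM\bar\Delta_a\Big].$$

Lemmas 7 and 8 are proved in Appendices C and D.

*Proof of Theorem 4.* Take $\delta=\epsilon/20$. Each pull of an arm with $\Delta_a\ge\gamma$ is initial, is low, or is counted by $W_a((1-\delta)\Delta_a)$. Since $\sigma_a^2\le1/4$, Lemma 7 gives
$$M+\mathbb E\,W_a((1-\delta)\Delta_a)\le(2\sigma_a^2+7\delta)L/\Delta_a^2+CM.\tag{4.1}$$
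Lemma 8 bounds the cost of low pulls on $G$. The event $G^c$ contributes at most $MTe^{-(1-10\delta)L}$.

For the first bound, take $\gamma=\max\{\Delta_{\min},e^{-L}\}$. Arms with a gap below $\gamma$ then cost at most $MTe^{-L}$ in total, and summing the contributions proves the claim.

For the second bound, take $\gamma=\max\{\Delta_{\min},e^{-L},\sqrt{KL/(MT)}\}$; the bound is trivial if this exceeds $1$. Arms with a gap below $\gamma$ cost at most $MTe^{-L}+\sqrt{KMTL}$. The terms from (4.1) and Lemma 8 add up to at most $CK(L/\gamma+M)$. ∎

*Proof of Corollary 5.* (a) Take $\epsilon=1/2$. As $q$ runs from $C_0/M$ to $1/C_0$, the value of $L$ decreases continuously from $M\ln(C_0)/C_0$ to at most $C_0\ln M$. The first value exceeds $2\ln(MT)$ once $M/\ln T$ is large enough. The largest admissible $q$ with $L\ge2\ln(MT)$ thus has $L=O(\ln(MT))$, and Theorem 4 applies.

(b) Apply Theorem 4 with $\epsilon/10$. Fix $d\ge C_0$ such that $C\rho\le\epsilon/10$. Take $M=\lceil(1+\epsilon/5)(d/\ln d)\ln T\rceil$ and $q=d/M$. Then $L\sim(1+\epsilon/5)\ln T$, so the last term of the bound tends to zero. ∎

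## 5 Matching Lower Bounds

Both main terms of Theorem 4 are exact for small gaps. In this section and in Appendix F, the constants, including $C_0$, may also depend on $K$.

**Theorem 9.** *Let $\epsilon\in(0,1)$ and let the rate be admissible. Suppose that all variances are at least $v$, that $e^{-L}\le\Delta_a\le c\sqrt{L/M}$ for all $a\ne1$, and that $T\ge CM^2/\Delta_{\min}^2$. Then*

**(a)** $\displaystyle\mathscr R_T\ge(1-\epsilon)\sum_{a\ne1}2\sigma_a^2L/\Delta_a$;

**(b)** *with probability at least $e^{-(1+\epsilon)L}$ the optimal arm is pulled only finitely often, and* $\mathscr R_T\ge MT\Delta_{\min}e^{-(1+\epsilon)L}$.

The proof transfers our upper bounds to neighboring instances. Given an arm $a$ and a small real $D$, its *tilt by $D$* is the distribution with density $1+D(x-\mu_a)/\sigma_a^2$ with respect to $\nu_a$. It has mean $\mu_a+D$ and variance $\sigma_a^2+O(|D|)$. The next lemma is a form of the change of measure in [10].

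**Lemma 10.** *Let $\sigma_a^2\ge v$, $|D|\le c$, $\ell\ge1$, and let $n$ be an integer with $0\le nD^2\le\ell$. Let $\Pr'$ refer to the instance with arm $a$ tilted by $D$. For any policy, any $T\le\infty$ and $E=\{N_T(a)\le n\}$,*
$$\Pr(E)\le\exp\Big((1+\delta)\frac{nD^2}{2\sigma_a^2}+\delta\ell\Big)\Pr{}'(E)+\frac C\ell.$$
*The same holds with $\Pr$ and $\Pr'$ exchanged.*

*Proof sketch of Theorem 9.* For (a), tilt a suboptimal arm up to $\mu^*$. By Lemma 6 it is then very unlikely to be dropped, so it cannot be dropped early in the original instance. For (b), tilt the optimal arm down. By Lemmas 7 and 8 it is then dropped after a number of pulls whose log-likelihood ratio is at most about $L$. The full proof is in Appendix F. ∎

*Proof of Theorem 3.* Put $u=M/\ln T$. Then $q\to0$, $d=\lambda u\ln u\to\infty$, $\rho\to0$ and $L\sim(\ln T)/\lambda$. For each fixed $\epsilon$, Theorems 4 and 9 apply for large $T$, and $M\Delta_a=o(L/\Delta_a)$.

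If $\lambda<1$ and $\epsilon$ is small, then $MTe^{-(1-\epsilon)L}\to0$. Theorems 4 and 9(a) therefore agree as $\epsilon\to0$.

If $\lambda>1$, the sum in Theorem 4 is $T^{o(1)}$. Theorems 4 and 9(b) then both give the exponent $1-1/\lambda$ as $\epsilon\to0$.

Admissibility and the size of $MTe^{-(1-\epsilon)L}$ do not depend on the instance. A diagonal choice of $\epsilon\downarrow0$ and $\lambda\uparrow1$ therefore gives the last claim. ∎

## 6 Discussion

**How many players are needed.** The requirement $M=\Omega(\ln T)$ in Corollary 5 is necessary. Take greedy players and two Bernoulli arms with means in $[1/3,2/3]$. With probability at least $9^{-M}$, all initial rewards are $0$ on the better arm and $1$ on the other. The better arm is then never pulled again, however the rewards are shared.

**A common law for myopic policies.** The parameter $\eta$ appears in neither the threshold nor the leading constant. Within this class, one communication strategy serves every policy, as [11] hoped. Bounded optimism does not repair excessive communication, and bounded pessimism does not spoil the right amount.

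**What is not proved.** The constant is exact only as the gaps vanish; for fixed gaps we have Corollary 5(b). The critical rate depends on the horizon, and our theorems do not cover rates above $1/C_0$. The proof also uses that deliveries are independent and rewards are not forwarded. We do not know whether the threshold is the same on a random graph that is drawn once and then kept fixed.

## Appendix A: Preliminaries

We let the process run forever. Since $L/M=\ln(d)/d$ and $M=e^{qL}/q$, an admissible rate satisfies
$$1/q\le L\le M\le e^L.$$
By increasing $C_0$ we can make $d$, $1/q$, $L$ and $M/L$ as large as we need.

### A.1 Reward Tapes

Order the pulls by round, and within a round by player. The $i$-th pull of arm $a$ reads the $i$-th entry of a tape. This entry holds a reward $X^a_i\sim\nu_a$ and a Bernoulli($q$) bit $J^a_{p,i}$ for each player $p$. All these variables are independent. Player $p$ learns $X^a_i$ if $J^a_{p,i}=1$ or if $p$ made the pull. With $h^a_p(N)=\sum_{i\le\lceil N\rceil}J^a_{p,i}$, we have $N_{p,t}(a)\ge h^a_p(N_t(a))$.

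Let $\mathcal G^a_n$ be generated by the first $n$ entries of this tape, all the other tapes, and the players' private randomness. Whether, when and by whom the $(n+1)$-st pull of $a$ is made is $\mathcal G^a_n$-measurable.

In particular, whether $p$ learns a reward is decided independently of its value. By optional skipping, the rewards of $a$ that $p$ learns form an i.i.d. sequence, which we pad with fresh samples if it ends. The same observation is used in [11]. We write $\hat\mu_{p,n}(a)$ for the mean of the first $n$ terms.

### A.2 Deviation Bounds

Let $\hat\mu_n$ be the running mean of i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. For $m,x>0$ and either sign, the maximal Bernstein and Hoeffding inequalities give
$$\Pr\big(\exists n\ge m:\pm(\hat\mu_n-\mu)\ge x\big)\le\min\big\{e^{-mx^2/(2\sigma^2+x)},\ e^{-2mx^2}\big\}.\tag{A.1}$$
A binomial variable $H$ with mean $m$ satisfies, for $\theta\in(0,1)$,
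$$\Pr(H\le(1-\theta)m)\le e^{-\theta^2m/2},\qquad\Pr(H\ge2m)\le e^{-m/3}.\tag{A.2}$$

**Lemma 11** (Kolmogorov; see [15, Theorem 5.2.2]). *For every $\delta>0$ there are $u_0,\pi_0>0$ with the following property. If finitely many independent centered variables satisfy $|Y_i|\le1$ and have total variance $s^2$, and if $u_0\le u\le\pi_0s$, then $\Pr(\sum_iY_i\ge us)\ge e^{-(1+\delta)u^2/2}$.*

Let $Y_{p,a}(N)$ be the supremum of $|B_{p,t}(a)-\mu_a|$ over the rounds $t>K$ with $N_{t-1}(a)\ge N$, or $0$ if there is no such round. For all $N,y>0$,
$$\Pr(Y_{p,a}(N)\ge y)\le Ce^{-cqNy^2}.\tag{A.3}$$
To see this, note that we may assume $y\le1+\eta$ and $qNy^2\ge8\eta^2$. By (A.2), $h^a_p(N)\ge qN/2$ except with probability $e^{-qN/8}$. In that case the index is within $y/2$ of the empirical mean in all the relevant rounds, and (A.1) applies with $m=qN/2$ and $x=y/2$.

## Appendix B: Proof of Lemma 6

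We drop the arm from the notation and put $\xi_i=X_i-\mu$. Throughout, $N$ ranges over the integers in $[M,e^{3L}]$, and $r=\sqrt{qN}\ge\sqrt d$.

**Step 1: The pooled rewards.** Let $E$ be the event that for all such $N$,
$$Z(N)^2\le z^2:=2(1-6\delta)L\qquad\text{and}\qquad\sum_{i\le N}\xi_i^2\ge(1-\delta)\sigma^2N.$$
By (A.1), the second condition fails with probability at most $e^{-2M\delta^2v^2}\le e^{-L}$.

For the first condition, cover the range of $N$ by at most $CL$ intervals $[m,(1+\delta)m]$ with $m\ge M$. A violation in such an interval requires $\mu-\bar\mu_N\ge x:=z\sigma/\sqrt{(1+\delta)m}$. Since $L/M$ is small, $x\le2\delta\sigma^2$. By (A.1), the probability of a violation is at most $\exp(-z^2/(2(1+\delta)^2))\le e^{-(1-8\delta)L}$. Hence
$$\Pr(E^c)\le CLe^{-(1-8\delta)L}+e^{-L}.$$

**Step 2: Many players hear favorable rewards.** Let $\kappa=4+2\eta$. Call $p$ *lucky at $N$* if
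$$\sum_{i\le N}J_{p,i}\xi_i\ge\kappa r\qquad\text{and}\qquad h_p(N)\le2r^2.$$
This property depends only on the tape. Condition on a reward sequence in $E$. The players are then lucky independently of each other, and
$$\sum_{i\le N}J_{p,i}\xi_i\ge-\sigma r\sqrt q\,Z(N)+\sum_{i\le N}(J_{p,i}-q)\xi_i.$$
The last sum has variance $s^2=q(1-q)\sum_{i\le N}\xi_i^2\ge(1-\delta)^2\sigma^2r^2$. The first condition for being lucky therefore holds if this sum is at least $us$, where
$$u=\frac{\sqrt q\,Z(N)+\kappa/\sqrt v+u_0}{1-\delta}.$$
On $E$ we have $qZ(N)^2\le2\ln d$, whereas $s\ge(1-\delta)\sqrt{vd}$. Thus $u_0\le u\le\pi_0s$, and Lemma 11 applies.

Now use $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$ and $(1+\delta)^2/(1-\delta)^2\le1+5\delta$. For a suitable $c$, the first condition has probability at least $5f(N)$, where
$$f(N)=c\exp\big(-(1+5\delta)\,qZ(N)^2/2\big).$$
Since $(1+5\delta)(1-6\delta)\le1-\delta$, on $E$ we have $f(N)\ge cd^{\delta-1}$. Consequently
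$$Mf(N)\ge cL\,d^\delta/\ln d\ge8L.\tag{B.1}$$
The second condition fails with probability at most $e^{-d/3}\le f(N)$, so each player is lucky with probability at least $4f(N)$. By (A.2) and (B.1), at least $2Mf(N)$ players are lucky at $N$, except with probability $e^{-Mf(N)/2}\le e^{-4L}$.

**Step 3: Own rewards spoil few players.** We now remove the conditioning. Call pull $i$ *private to $p$* if $p$ makes it and $J_{p,i}=0$. Let $m_p(n)$ be the number of pulls $i\le n$ that are private to $p$, and let $O_p(n)$ be the sum of their $\xi_i$. Pulls that never occur contribute nothing. Call $p$ *spoiled at $N$* if $m_p(N)>r^2$ or $|O_p(N)|\ge r$.

Since $\sum_pm_p(N)\le N$, at most $1/q\le L$ players are spoiled for the first reason.

For the second reason, fix $N$ and let $\phi(x)=\min\{x^2,r^2\}$. For all $x,y$,
$$\phi(x+y)\le\phi(x)+2xy\,\mathbf 1\{|x|<r\}+y^2.$$
Each pull is private to at most one player. Summing over the pulls gives
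$$\sum_p\phi(O_p(N))\le N+\sum_{i\le N}\xi_i\sum_p2O_p(i-1)\,\mathbf 1\{|O_p(i-1)|<r,\ i\text{ private to }p\}.$$
The coefficient of $\xi_i$ is determined by $\mathcal G_{i-1}$ and the bits of entry $i$, and it is at most $2r$ in absolute value. The last sum is thus a martingale. By Azuma's inequality it is at most $r\sqrt{32NL}$, except with probability $e^{-4L}$.

Dividing by $r^2$, the number of players with $|O_p(N)|\ge r$ is then at most $1/q+\sqrt{32L/q}\le7L$. So at most $8L$ players are spoiled at $N$.

**Step 4: Conclusion.** By a union bound over $N$, the conclusions of Steps 1–3 hold for all $N$ except with probability
$$CLe^{-(1-8\delta)L}+3e^{-L}\le e^{-(1-9\delta)L}.$$
Consider a round that begins with $N$ pulls of the arm. By (B.1), at least $Mf(N)\ge\max\{1,cMe^{-qZ(N)^2}\}$ players are lucky and unspoiled. Such a player holds $n\le3r^2$ rewards, whose centered sum is at least $(\kappa-1)r$. Its index exceeds $\mu$ by at least
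$$\frac1{\sqrt n}\Big(\frac{(\kappa-1)r}{\sqrt n}-\eta\Big)\ge\frac1{\sqrt n}\Big(\frac{3+2\eta}{\sqrt3}-\eta\Big)\ge\frac{\sqrt3}{\sqrt n}\ge\frac1r.$$
It is therefore an optimist. ∎

## Appendix C: Proof of Lemma 7

Put
$$I=\frac{(1-\delta)^2x^2}{2\sigma_a^2+x+\delta},\qquad n_0=\frac{\ln d}I,\qquad N_0=\frac{n_0}{(1-\delta)q}.$$
Since $n_0\ge\delta\ln(d)/x^2$, we have $\eta/\sqrt n\le\delta x$ for all $n\ge n_0$.

The rounds $t>K$ that begin with $N_{t-1}(a)<jN_0$ contain at most $jN_0$ pulls of $a$. Indeed, the count after the last of them is below $jN_0+M$, and $M$ of those pulls are initial.

In later rounds, player $p$ holds at least $h^a_p(jN_0)$ rewards of $a$. It pulls $a$ at most once for each value of its own count. Hence
$$W_a(x)\le jN_0+\sum_p\Big[jn_0\mathbf 1\{h^a_p(jN_0)<jn_0\}+\sum_{n\ge jn_0}\mathbf 1\{\hat\mu_{p,n}(a)\ge\mu_a+(1-\delta)x\}\Big].$$
By (A.2) and (A.1), the two kinds of events have probability at most $e^{-\delta^2jn_0/2}$ and $e^{-nI}$ respectively. Minkowski's inequality gives
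$$\|W_a(x)\|_j\le jN_0+Mjn_0e^{-\delta^2n_0/2}+\frac Md\Big(1+\frac jI\Big)\le jN_0\Big(1+\frac1{\ln d}\Big)+CM.$$
The last step uses that $ne^{-\delta^2n/2}$ is bounded and that $M/(dI)\le N_0/\ln d$.

Finally, $N_0(1+1/\ln d)\le(1-\delta)^{-4}(2\sigma_a^2+x+\delta)L/x^2$. The lemma now follows from $L/x\le\delta L/x^2+M/\delta$ and $(1-\delta)^{-4}(2\sigma_a^2+2\delta)\le2\sigma_a^2+5\delta$. ∎

## Appendix D: Proof of Lemma 8

Let $G$ be the event that the conclusion of Lemma 6 holds for arm $1$ and that $Y_{p,1}(e^{3L}/2)<\delta e^{-L}$ for all $p$. By (A.3), the second requirement fails with probability at most $CM\exp(-cqe^L)\le e^{-L}$. Hence $\Pr(G^c)\le e^{-(1-10\delta)L}$.

For $k\ge0$, put
$$n_k=2^kM,\qquad x_k=(2qn_k)^{-1/2},\qquad y_{a,k}=\Delta_a+x_k,\qquad w_k=x_k\min\{1,x_k^2/\gamma^2\}.$$
*Stage $k$* consists of the rounds $t>K$ with $n_k\le N_{t-1}(1)<2n_k$. Let $\tau_k$ be its length.

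**Step 1: The cost of a round.** Suppose that $p$ makes a low pull of $a$ in stage $k$. Then $B_{p,t}(1)\le B_{p,t}(a)<\mu^*-\delta\Delta_a$, so $Y_{p,1}(n_k)>\delta\Delta_a\ge\delta\gamma$. The low pulls of one round thus cost at most $MQ_k$, where
$$Q_k=\frac1{\delta M}\sum_pY_{p,1}(n_k)\,\mathbf 1\{Y_{p,1}(n_k)\ge\delta\gamma\}.$$
By (A.3), $\|Y_{p,1}(n_k)\|_{12}\le Cx_k$. Since $Y\mathbf 1\{Y\ge\delta\gamma\}\le\min\{Y,Y^3/(\delta\gamma)^2\}$, we obtain $\|Q_k\|_4\le Cw_k$.

On $G$ we have $Q_k=0$ whenever $2n_k>e^{3L}$. From now on we consider only the other stages.

**Step 2: The length of a stage.** Let $Z_k=\max_{n_k\le N<2n_k}Z(N)$ and $f_k=ce^{-qZ_k^2}$, with $c$ as in Lemma 6. By (A.1), $\Pr(Z_k\ge z)\le e^{-vz^2}$. We may assume $16q\le v$, so $\|1/f_k\|_8\le C$.

On $G$, each round of stage $k$ has at least $Mf_k$ optimists for arm $1$. Each of them pulls either arm $1$, or an arm $a\ne1$ whose index is at least $\mu^*+x_k=\mu_a+y_{a,k}$. The stage contains at most $2n_k$ pulls of arm $1$. Therefore
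$$Mf_k\tau_k\le2n_k+\sum_{a\ne1}W_a(y_{a,k}).\tag{D.1}$$

This suffices for the order of the regret, but the leading constant needs a refinement. Let $\beta\ge1$ be a parameter, on which no constant below depends until we choose it. Call $p$ *erratic* if
$$Y_{p,a}\big(\beta/(qy_{a,k}^2)\big)\ge y_{a,k}\quad\text{for some }a\ne1.$$
Let $g_k$ be the fraction of erratic players. By (A.3), $\mathbb Eg_k\le CKe^{-c\beta}$. For $F_k=\{g_k>f_k/2\}$, the Markov and Cauchy–Schwarz inequalities give
$$\Pr(F_k)\le\mathbb E\sqrt{2g_k/f_k}\le C(Ke^{-c\beta})^{1/2}.$$

On $G\setminus F_k$, each round has at least $Mf_k/2$ optimists who are not erratic. Such a player can pull $a\ne1$ only in a round that begins with fewer than $\beta/(qy_{a,k}^2)$ pulls of $a$. As in Appendix C, these rounds contain at most $\beta/(qy_{a,k}^2)$ pulls of $a$. Using (D.1) on $F_k$, we conclude that on $G$,
$$M\tau_k\le\frac2{f_k}\Big[2n_k+\sum_{a\ne1}\frac\beta{qy_{a,k}^2}+\mathbf 1_{F_k}\sum_{a\ne1}W_a(y_{a,k})\Big].\tag{D.2}$$

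**Step 3: Summing over the stages.** Multiply (D.2) by $Q_k$. Apply Hölder's inequality to $Q_k$, $1/f_k$, $\mathbf 1_{F_k}$ and $W_a$ with exponents $4,8,8,2$, and use Lemma 7 with $j=2$. Treat (D.1) in the same way and keep the better of the two bounds. This yields
$$\mathbb E[\mathbf 1_GM\tau_kQ_k]\le Cw_k\Big[\frac1{qx_k^2}+\sum_{a\ne1}\Big(\frac\Lambda{y_{a,k}^2}+M\Big)\Big],$$
where
$$\Lambda=\min\big\{L,\ \beta/q+(Ke^{-c\beta})^{1/16}L\big\}\ge1/q.$$

The $x_k$ decrease geometrically from $x_0\le d^{-1/2}$. We also have $w_k/x_k^2=\min\{1/x_k,x_k/\gamma^2\}$ and $w_k/y_{a,k}^2\le\min\{1/x_k,x_k/\bar\Delta_a^2\}$. It follows that
$$\sum_k\frac{w_k}{x_k^2}\le\frac C\gamma,\qquad\sum_k\frac{w_k}{y_{a,k}^2}\le\frac C{\bar\Delta_a},\qquad M\sum_kw_k\le C\sqrt{\frac Mq}\le C\Big(M\bar\Delta_a+\frac1{q\bar\Delta_a}\Big).$$
Since $\gamma\ge\Delta_{\min}$, some $a\ne1$ has $\bar\Delta_a=\gamma$. Hence
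$$\mathbb E[U\mathbf 1_G]\le C\sum_{a\ne1}\big(\Lambda/\bar\Delta_a+M\bar\Delta_a\big).$$
Finally, take $\beta$ to be a sufficiently large constant multiple of $\ln K$. Because $1/q=L/\ln d$, the coefficient of $1/\bar\Delta_a$ is then at most $(\delta+C\rho)L$. ∎

## Appendix E: Proof of Lemma 10

For a single reward, the log-likelihood ratio between $\nu_a$ and its tilt is $\pm\ln(1+D(X-\mu_a)/\sigma_a^2)$. Its absolute value is at most $C|D|$. By Taylor expansion, both Kullback–Leibler divergences equal $D^2/(2\sigma_a^2)+O(|D|^3)$, which is at most $(1+\delta)D^2/(2\sigma_a^2)$ for $|D|\le c$.

The event $E$ is $\mathcal G^a_n$-measurable. On this $\sigma$-field, $\ln(d\Pr/d\Pr')$ is a sum of $n$ independent terms with total variance at most $CnD^2\le C\ell$. By Chebyshev's inequality, it exceeds its mean by $\delta\ell$ with probability at most $C/\ell$. Splitting $E$ according to this event proves the lemma. The argument is symmetric in the two measures. ∎

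**The benchmark in Theorem 3.** Take any policy, with any communication, whose regret is $T^{o(1)}$ on the sequences described after Theorem 3. Fix $a\ne1$ and put
$$D=(1+\delta)\Delta_a,\qquad\ell=\ln T,\qquad n=\lfloor(1-5\delta)2\sigma_a^2\ell/\Delta_a^2\rfloor.$$
After the tilt, every other arm has a gap of at least $\delta\Delta_a$. Markov's inequality then gives $\Pr'(N_T(a)\le n)\le T^{-1+o(1)}$. Since $(1+\delta)^3(1-5\delta)+\delta<1$, Lemma 10 shows that $\Pr(N_T(a)\le n)\to0$. Letting $\delta\to0$ yields $\mathscr R_T\ge(1-o(1))\mathscr R_T^*$.

## Appendix F: Proof of Theorem 9

Let $\delta=\epsilon/20$.

**Part (a).** Fix $a\ne1$ and let $n=\lfloor(1-4\delta)2\sigma_a^2L/\Delta_a^2\rfloor$, so that $n\le L/\Delta_a^2\le e^{3L}$. We show that $E=\{N_T(a)\le n\}$ has probability at most $\delta$. We may assume $n\ge M$, since otherwise $E$ is empty.

Tilt arm $a$ by $\Delta_a$. Its mean becomes $\mu^*$, and its variance is at least $v/2$. Put $x=1/\sqrt{qn}$ and $m=(6L+4\eta^2)/x^2$. Under $\Pr'$, the following two statements hold except with probability $2e^{-(1-\delta)L}$.

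1. In every round $t>K$ with $N_{t-1}(a)\le n$, some player has $B_{p,t}(a)\ge\mu^*+x$. This is Lemma 6 with parameters $\delta/9$ and $v/2$.
2. No player holding at least $m$ rewards of an arm gives that arm an index of $\mu^*+x$ or more. By (A.1), this fails with probability at most $KMe^{-3L}\le e^{-L}$.

Suppose that both statements hold and that $E$ occurs. Then every round $K<t\le T$ contains a pull with index at least $\mu^*+x$. Each player makes at most $m$ such pulls of each arm. Hence
$$T-K\le KMm\le CdL^2/\Delta_a^2\le CM^2/\Delta_a^2.$$
This contradicts the assumption on $T$, provided that its constant is large enough. Thus $\Pr'(E)\le2e^{-(1-\delta)L}$.

Lemma 10 with $\ell=L$ now gives $\Pr(E)\le2e^{-\delta L}+C/L\le\delta$. Therefore
$$\mathbb EN_T(a)\ge(1-\delta)(n+1)\ge(1-\epsilon)2\sigma_a^2L/\Delta_a^2.$$

**Part (b).** Let arm $2$ be a second-best arm. Put $\gamma=c_1\sqrt{L/M}$, where $c_1$ is a small constant chosen below. We take the constant $c$ in the theorem to be at most $\delta c_1$, so that all gaps are at most $\delta\gamma$.

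Tilt arm $1$ by $D=-(\gamma+\Delta_2)$. In the new instance, arm $2$ is optimal, arm $1$ has gap $\gamma$, and all other gaps are at most $\gamma$. Apply (4.1) and Lemma 8 to this instance, with an accuracy parameter $\delta'$. Since $M=c_1^2L/\gamma^2$, they give
$$\mathbb E'[N_\infty(1)\mathbf 1_G]\le\big(2\sigma_1^2+(7+K)\delta'+C(\gamma+\rho+c_1^2)\big)\frac L{\gamma^2}.$$
Choose first $\delta'$, then $c_1$, and then $C_0$, so that the right side is at most $(1+\delta)2\sigma_1^2L/\gamma^2$.

Let $n=\lfloor(1+\delta)^22\sigma_1^2L/\gamma^2\rfloor$ and $E=\{N_\infty(1)\le n\}$. By Markov's inequality,
$$\Pr{}'(E)\ge1-\frac1{1+\delta}-\Pr{}'(G^c)\ge\frac\delta2.$$
We have $|D|\le(1+\delta)\gamma$. Lemma 10, with $\ell=L$ and the measures exchanged, gives
$$\Pr(E)\ge\Big(\frac\delta2-\frac CL\Big)\exp\big(-((1+\delta)^5+\delta)L\big)\ge2e^{-(1+\epsilon)L}.$$
On $E$, the optimal arm is pulled at most $n\le MT/2$ times in total. At least $MT/2$ pulls in the first $T$ rounds are then suboptimal, and each costs at least $\Delta_{\min}$. ∎
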